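# THE BCQ, THE STRONG CHIP, AND BEST CONSTRAINED APPROXIMATION: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Li and Ng relates three properties of a system of continuous convex inequalities: the basic constraint qualification (BCQ), the strong conical hull intersection property (CHIP) of a linearized system, and a dual description of best approximations. We give a short proof based on one computation with polar cones. One link of the published statement, from the BCQ to the strong CHIP of the system built from *extreme* subgradients, is false in infinite-dimensional Hilbert space. We determine exactly when it holds, and we prove it in every normed space when all subgradients are used. The remaining assertions are proved as stated, with reflexivity and smoothness needed only to recover the BCQ from the description of best approximations. We also give short proofs of the accompanying results in Hilbert spaces (with the same correction) and in $C(Q)$ (for lower semicontinuous convex ranges with an interior point).

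**Key words.** convex inequality system, basic constraint qualification, strong CHIP, polar cone, best approximation, restricted range approximation

**AMS subject classifications.** Primary, 41A65; Secondary, 41A29, 90C34

## 1. Introduction

Constraint qualifications determine when a constrained best approximation can be described by multipliers. For finitely many constraints in a Hilbert space this was worked out in [2, 4, 7], among other papers. Li and Ng [8] treated general systems

$$g_i(x)\le 0,\quad i\in I. \tag{CIS}$$

Here $I$ is an arbitrary set and each $g_i$ is a real-valued continuous convex function on a real or complex space $X$. Fix a closed convex set $C\subseteq X$, let $K$ be the set of solutions of (CIS) in $C$, and fix $x_0\in K$. We take $X$ to be any normed space. The standing hypotheses of [8], that $X$ is complete and that $\sup_i g_i$ is finite and continuous, will not be used.

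The main theorem of [8], Theorem 3.1 there, compares the BCQ at $x_0$ with a strong CHIP condition on a linearization of (CIS) and with two dual criteria for $x_0$ to be a nearest point. Its proof reaches the strong CHIP condition by way of nearest points. This requires two lemmas on metric projections, one of which uses the weak* continuity of the duality map, and then a smooth renorming of reflexive spaces. But neither the BCQ nor the strong CHIP condition involves the norm. In section 3 we compare them directly, in a lemma of a few lines, and both projection lemmas and the renorming disappear.

The direct comparison also shows that the published statement needs a correction. The linearization in [8] uses only the extreme points of the subdifferentials, and [8, Lemma 2.1] asserts that these generate the same convex cone as the full subdifferentials. In infinite dimensions they need not. Example 3.1 below, a single inequality in a Hilbert space, satisfies the BCQ but not the strong CHIP condition of [8]. So the implications *into* that condition cannot be proved as printed. Theorem 3.1 below contains every other assertion of [8, Theorem 3.1], gives the exact condition under which the faulty implications hold, and restores them in full for the linearization by all subgradients. We know of no earlier record of this correction.

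The tools are classical. Passing between the BCQ and tangent cone conditions by polarity goes back at least to W. Li [11] and Li, Nahak, and Singer [12]. The closest Banach space arguments known to us are [17, Remark 5.1] and [18, Theorem 3.2]. Our contribution is to apply this device to the sets $K_S(x_0)$ and $K_L(x_0)$ of [8], in the presence of $C$. The short arguments linking the BCQ with the first dual criterion are those of [8], and are included in full. For later work on the BCQ and optimality see [10].

The proof of the main theorem is complete at the end of section 3. Sections 4 and 5 give short proofs of the applications in [8], to Hilbert spaces and to restricted range approximation in $C(Q)$. No result of [8] is used in any proof.

We close with notation. For $Z\subseteq X$ and $A\subseteq X^*$, put

$$Z^\ominus=\{z^*\in X^*:\operatorname{Re}\langle z^*,z\rangle\le0\ \text{ for all } z\in Z\},$$
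$$A^\ominus=\{d\in X:\operatorname{Re}\langle z^*,d\rangle\le0\ \text{ for all } z^*\in A\}.$$

The normal cone of $Z$ at $z\in Z$ is $N_Z(z)=(Z-z)^\ominus$, and $P_Z(x)$ is the set of points of $Z$ nearest to $x$. We write $\operatorname{cone}A$ for the set of finite nonnegative combinations of elements of $A$, with $\operatorname{cone}\emptyset=\{0\}$. As in [8], a sum of infinitely many cones consists of the finite sums of their elements. The subdifferential and the duality map are

$$\partial g(x)=\{z^*\in X^*:\operatorname{Re}\langle z^*,y-x\rangle\le g(y)-g(x)\ \text{ for all }y\in X\},$$
$$J(u)=\{z^*\in X^*:\langle z^*,u\rangle=\|u\|^2=\|z^*\|^2\}.$$

The space $X$ is smooth when $J$ is single-valued.

*Remark* 1.1. Besides the separation theorem, we use two textbook facts (see [15, Chapter 3] for the underlying theorems).

(a) If $T\subseteq X$ is a nonempty cone, then $T^{\ominus\ominus}=\overline{\operatorname{conv}}\,T$ (the bipolar theorem).

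(b) The subdifferential of a continuous convex function at a point is convex and weak* compact. By the Krein–Milman theorem, it is the weak* closed convex hull of its extreme points.

## 2. Preliminaries

The definitions are those of [8]. Let $I(x_0)=\{i\in I:g_i(x_0)=0\}$ and

$$D=\bigcup_{i\in I(x_0)}\partial g_i(x_0),\qquad E=\bigcup_{i\in I(x_0)}\operatorname{ext}\partial g_i(x_0),\qquad N'(x_0)=\operatorname{cone}D,$$

where $\operatorname{ext}$ denotes the set of extreme points. The subgradient inequality gives $D\subseteq N_K(x_0)$, so

$$N_C(x_0)+\operatorname{cone}E\ \subseteq\ N_C(x_0)+N'(x_0)\ \subseteq\ N_K(x_0). \tag{2.1}$$

DEFINITION 2.1. (a) *The system* (CIS) *satisfies the BCQ relative to $C$ at $x_0$ if* $N_K(x_0)=N_C(x_0)+N'(x_0)$.

(b) *A family $\{C_j\}$ of closed convex sets containing $x_0$ has the strong CHIP at $x_0$ if* $N_{\bigcap_jC_j}(x_0)=\sum_jN_{C_j}(x_0)$.

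To each $A\subseteq X^*$ we attach the linear system

$$\operatorname{Re}\langle z^*,x-x_0\rangle\le0,\quad z^*\in A. \tag{$\mathrm L_A$}$$

Let $\hat S_{z^*}$ be the solution set of the inequality indexed by $z^*$, and let $K(A)=C\cap(x_0+A^\ominus)$ be the set of solutions of $(\mathrm L_A)$ in $C$.

*Remark* 2.1. The inequality indexed by $z^*$ is active at $x_0$, its subdifferential is $\{z^*\}$, and $N_{\hat S_{z^*}}(x_0)=\mathbb R_+z^*$. Hence the BCQ for $(\mathrm L_A)$ relative to $C$ at $x_0$ and the strong CHIP of $\{C,\hat S_{z^*}:z^*\in A\}$ at $x_0$ are the same equation:

$$N_{K(A)}(x_0)=N_C(x_0)+\operatorname{cone}A. \tag{2.2}$$

DEFINITION 2.2. *Let $T$ be the cone of all limits of sequences $\{d_k\}$ such that $x_0+\delta_kd_k\in K$ for some positive $\delta_k\to0$ (the sequentially feasible directions). Set*

$$K_S(x_0)=C\cap(x_0+\overline{\operatorname{conv}}\,T),\qquad K_L(x_0)=K(E).$$

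By Remark 1.1(b), $E^\ominus=D^\ominus$, and therefore

$$K_L(x_0)=K(E)=K(D). \tag{2.3}$$

The next criterion is due to Deutsch [3] and Rubenstein [14]. We include the usual proof.

PROPOSITION 2.1. *Let $Z$ be a convex set containing $x_0$, and let $x\in X$. Then $x_0\in P_Z(x)$ if and only if $J(x-x_0)\cap N_Z(x_0)\ne\emptyset$.*

*Proof.* Put $r=\|x-x_0\|$. We may assume $r>0$. If $x^*\in J(x-x_0)\cap N_Z(x_0)$ and $y\in Z$, then $r^2\le\operatorname{Re}\langle x^*,x-y\rangle\le r\|x-y\|$, so $x_0\in P_Z(x)$.

Conversely, let $x_0\in P_Z(x)$. Separating $x-Z$ from the open ball of radius $r$ about $0$ gives $x^*$ with $\|x^*\|=r$ and $\operatorname{Re}\langle x^*,x-y\rangle\ge r^2$ for all $y\in Z$. The choice $y=x_0$ forces $\langle x^*,x-x_0\rangle=r^2$. Thus $x^*\in J(x-x_0)$, and subtracting gives $x^*\in N_Z(x_0)$. □

## 3. The main theorem in normed spaces

The following lemma replaces the projection lemmas and the renorming in [8].

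LEMMA 3.1. *For every $A\subseteq X^*$, the following statements are equivalent:*

(a) $N_K(x_0)=N_C(x_0)+\operatorname{cone}A$;

(b) $K_S(x_0)=K(A)$, *and* (2.2) *holds.*

*Proof.* Write $N=N_K(x_0)$. We have $K-x_0\subseteq T\subseteq N^\ominus$, the first inclusion by convexity of $K$ and the second by passing to the limit. Hence $T^\ominus=N$, and Remark 1.1(a) gives

$$K_S(x_0)=C\cap(x_0+N^\ominus). \tag{3.1}$$

This set contains $K$, and every element of $N$ is normal to it at $x_0$. So its normal cone at $x_0$ is $N$. Consequently, whenever $K_S(x_0)=K(A)$, equation (2.2) is the same as (a).

It remains to see that (a) implies $K_S(x_0)=K(A)$. Taking polars in (a) gives $N^\ominus=N_C(x_0)^\ominus\cap A^\ominus$. Since $C-x_0\subseteq N_C(x_0)^\ominus$, (3.1) becomes $K_S(x_0)=C\cap(x_0+A^\ominus)=K(A)$. □

In the theorem, $A$ stands for either $D$ or $E$, and a vertical bar denotes restriction of functionals. Statements (ii) and (ii\*) of [8, Theorem 3.1] are our (ii)$_E$ and (ii\*)$_E$.

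THEOREM 3.1. *Let $X$ be a real or complex normed space and let $x_0\in K$. Label five statements as follows:*

(i) (CIS) *satisfies the BCQ relative to $C$ at $x_0$;*

(ii)$_A$ *$K_S(x_0)=K_L(x_0)$, and $\{C,\hat S_{z^*}:z^*\in A\}$ has the strong CHIP at $x_0$;*

(ii\*)$_A$ *$K_S(x_0)=K_L(x_0)$, and $(\mathrm L_A)$ satisfies the BCQ relative to $C$ at $x_0$;*

(iii) *the points $x\in X$ with $x_0\in P_K(x)$ are exactly those satisfying*

$$J(x-x_0)\cap\big(N_C(x_0)+N'(x_0)\big)\ne\emptyset; \tag{3.2}$$

(iv) *the points $x\in X$ with $x_0\in P_K(x)$ are exactly those satisfying*

$$J(x-x_0)|_{C-x_0}\cap\big(N_C(x_0)|_{C-x_0}+N'(x_0)|_{C-x_0}\big)\ne\emptyset. \tag{3.3}$$

*Then:*

(1) (ii)$_E$ ⟺ (ii\*)$_E$ ⟹ (i) ⟺ (ii)$_D$ ⟺ (ii\*)$_D$ ⟹ (iii) ⟺ (iv).

(2) (ii)$_E$ *holds if and only if* (i) *holds and*

$$D\subseteq N_C(x_0)+\operatorname{cone}E. \tag{3.4}$$

(3) *If $X$ is reflexive and smooth, then* (iii) ⟹ (i).

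*Proof.* By Remark 2.1, (2.3), and Lemma 3.1, each of (ii)$_A$ and (ii\*)$_A$ is equivalent to

$$N_K(x_0)=N_C(x_0)+\operatorname{cone}A.$$

For $A=D$ this is (i). For $A=E$ it says that both inclusions in (2.1) are equalities, that is, that (3.4) and (i) hold. This proves (2) and the part of (1) that does not involve (iii) or (iv).

Proposition 2.1 gives (i) ⟹ (iii).

For (iii) ⟺ (iv), we show that (3.2) and (3.3) are equivalent. Clearly (3.2) implies (3.3). Conversely, suppose $x^*\in J(x-x_0)$ agrees on $C-x_0$ with $u^*+v^*$, where $u^*\in N_C(x_0)$ and $v^*\in N'(x_0)$. Then $x^*-v^*$ agrees there with $u^*$, so $x^*-v^*\in N_C(x_0)$ and (3.2) holds.

For (3), let $z^*\in N_K(x_0)$. By reflexivity $z^*\in J(u)$ for some $u\in X$, and by smoothness $J(u)=\{z^*\}$. Proposition 2.1 gives $x_0\in P_K(x_0+u)$, so (iii) yields $z^*\in N_C(x_0)+N'(x_0)$. With (2.1), this is (i). □

*Remark* 3.1. Condition (3.4) holds whenever $\operatorname{cone}E=\operatorname{cone}D$, which is the identity asserted in [8, Lemma 2.1]. In that case Theorem 3.1 gives all of [8, Theorem 3.1] as printed, and (i) ⟺ (ii)$_E$ needs no reflexivity. A finite-dimensional compact convex set is the convex hull of its extreme points, so the identity is valid if $\dim X<\infty$ or if each active $g_i$ is Gâteaux differentiable at $x_0$.

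The next example shows that (3.4) is not a consequence of (i).

*Example* 3.1. Let $C=X$ be the real Hilbert space $\mathbb R\times l^2$, let $x_0=0$, and let (CIS) be the single inequality

$$g(s,\xi):=\sup_n|\xi_n|-s\le0.$$

For $\eta\in l^2$, the supremum of $\langle\eta,\xi\rangle$ over all $\xi\in l^2$ with $\sup_n|\xi_n|\le1$ is $\|\eta\|_1\in[0,\infty]$. Therefore

$$D=\{(-1,\eta):\|\eta\|_1\le1\},\qquad N_K(0)=\{(-\lambda,\eta):\|\eta\|_1\le\lambda\}=\operatorname{cone}D.$$

So (i) holds, and with it (iii) and (iv). The extreme points of the unit ball of $l^1$ are the signed unit vectors, so every element of $\operatorname{cone}E$ has finite support. The point $(-1,(2^{-n})_{n\ge1})$ of $D$ does not. Since $N_C(0)=\{0\}$, (3.4) fails, and hence so does (ii)$_E$.

Thus the implications (i) ⟹ (ii) and (iii) ⟹ (ii) in [8, Theorems 3.1 and 4.1] are false as printed.

## 4. The perturbation property in Hilbert spaces

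In this section $X$ is a Hilbert space whose inner product is linear in the first variable, and normal cones and subdifferentials are regarded as subsets of $X$. For a closed convex set $Z\ni x_0$, Proposition 2.1 says that $P_Z(x)=x_0$ if and only if $x-x_0\in N_Z(x_0)$. Hence, for any $V\subseteq X$, the equation $N_Z(x_0)=N_C(x_0)+V$ is equivalent to the following statement:

$$\text{for all }x\in X,\qquad P_Z(x)=x_0\iff P_C(x-v)=x_0\ \text{ for some }v\in V. \tag{4.1}$$

Indeed, the two sides of (4.1) say that $x-x_0$ lies in $N_Z(x_0)$ and in $N_C(x_0)+V$, respectively.

The first result is the corrected form of [8, Theorem 4.1].

THEOREM 4.1. *In a Hilbert space, statements* (i) *and* (ii)$_D$ *of Theorem* 3.1 *are equivalent to the following: for every $x\in X$, one has $P_K(x)=x_0$ exactly when $P_C(x-\sum_{i\in I_0}\lambda_ih_i)=x_0$ for some finite $I_0\subseteq I(x_0)$, $\lambda_i\ge0$, and $h_i\in\partial g_i(x_0)$. Under* (3.4) *they are also equivalent to* (ii)$_E$.

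*Proof.* Use Theorem 3.1, and (4.1) with $Z=K$ and $V=N'(x_0)$. □

For the second result, which is [8, Theorem 4.2], let $h_i\in X\setminus\{0\}$ and let $\Omega_i$ be closed convex sets of scalars ($i\in I$). Put $\hat C_i=\{x:\langle h_i,x\rangle\in\Omega_i\}$ and $\hat K=C\cap\bigcap_i\hat C_i$. For $x_0\in\hat K$, write $h_i^0=\langle h_i,x_0\rangle$ and $\hat I(x_0)=\{i:h_i^0\in\operatorname{bd}\Omega_i\}$.

THEOREM 4.2. *For $x_0\in\hat K$, the following statements are equivalent:*

(i) *$\{C,\hat C_i:i\in I\}$ has the strong CHIP at $x_0$;*

(ii) *for every $x\in X$, one has $P_{\hat K}(x)=x_0$ exactly when $P_C(x-\sum_{i\in I_0}\bar\alpha_ih_i)=x_0$ for some finite $I_0\subseteq\hat I(x_0)$ and $\alpha_i\in N_{\Omega_i}(h_i^0)$.*

*Proof.* Since $x_0+h_i^\perp\subseteq\hat C_i$, every normal to $\hat C_i$ at $x_0$ is a scalar multiple of $h_i$. Also $\langle h_i,\cdot\rangle$ maps $\hat C_i$ onto $\Omega_i$, and $\langle\bar\alpha h_i,x-x_0\rangle=\bar\alpha(\langle h_i,x\rangle-h_i^0)$. Hence

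$$N_{\hat C_i}(x_0)=\{\bar\alpha h_i:\alpha\in N_{\Omega_i}(h_i^0)\},$$

which is $\{0\}$ for $i\notin\hat I(x_0)$. Now apply (4.1) with $Z=\hat K$ and $V=\sum_iN_{\hat C_i}(x_0)$. □

## 5. Restricted range approximation in $C(Q)$

Let $Q$ be a compact metric space, let $C(Q)$ be the space of complex continuous functions on $Q$ with the uniform norm, and let $\mathcal P$ be a subspace with basis $\phi_1,\dots,\phi_n$. Let $\{\Omega_t:t\in Q\}$ be closed convex subsets of $\mathbb C$ with two properties:

(D1) (lower semicontinuity) if $t_l\to t$ and $z\in\Omega_t$, then there are $z_l\in\Omega_{t_l}$ with $z_l\to z$;

(D2) some $p_0\in\mathcal P$ satisfies $p_0(t)\in\operatorname{int}\Omega_t$ for all $t\in Q$.

The strong interior point condition of [8] implies (D2). We approximate $f\in C(Q)$ from

$$\mathcal P_\Omega=\{p\in\mathcal P:p(t)\in\Omega_t\text{ for all }t\in Q\}.$$

This problem was studied in [16, 6, 8] and later in [9]. The characterization in [8, Theorem 5.1] is obtained through Minkowski functionals, a subdifferential formula for suprema, Radon measures, and extreme points of the dual ball. We follow instead the classical scheme of Kolmogorov [5] (see also [1]). The point is to treat the error bound as a second range constraint and to work with unit normals.

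For each $t$, let $F(\cdot,t)$ be any real convex function on $\mathbb C$ that is negative exactly on $\operatorname{int}\Omega_t$ and zero exactly on $\operatorname{bd}\Omega_t$. Fix $p^*\in\mathcal P_\Omega$ and set

$$\sigma=f-p^*,\qquad M=\{t:|\sigma(t)|=\|\sigma\|\},\qquad B=\{t:p^*(t)\in\operatorname{bd}\Omega_t\}.$$

For $t\in B$, let $\tau(t)=-\partial F(\cdot,t)(p^*(t))$. Finally, put

$$R=\{(t,\sigma(t)):t\in M\}\cup\{(t,\nu):t\in B,\ \nu\in\tau(t)\},$$
$$\mathcal U=\{\nu\,(\overline{\phi_1(t)},\dots,\overline{\phi_n(t)}):(t,\nu)\in R\}\subseteq\mathbb C^n.$$

*Remark* 5.1. Call $\nu$ an *inward normal* to $\Omega\subseteq\mathbb C$ at $w\in\Omega$ if $\operatorname{Re}\bar\nu(z-w)\ge0$ for all $z\in\Omega$. If a finite convex function $G$ on a Euclidean space is not minimal at $w$, then the normal cone of $\{G\le G(w)\}$ at $w$ is $\mathbb R_+\partial G(w)$ [13, Corollary 23.7.1]. By (D2), this applies to $F(\cdot,t)$ at $p^*(t)$ for $t\in B$. So the nonzero inward normals to $\Omega_t$ at $p^*(t)$ are exactly the positive multiples of the elements of $\tau(t)$ if $t\in B$. There are none if $t\notin B$.

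Statement (ii) below is the inequality "$\max\ge0$" of [8, (5.30)], written so that it does not presuppose that the maximum exists.

THEOREM 5.1. *Assume* (D1) *and* (D2). *The following statements are equivalent:*

(i) *$p^*$ is a best approximation to $f$ from $\mathcal P_\Omega$;*

(ii) *for every $p\in\mathcal P$ there is $(t,\nu)\in R$ with $\operatorname{Re}\bar\nu p(t)\ge0$;*

(iii) $0\in\operatorname{conv}\mathcal U$;

(iv) *there are $t_1,\dots,t_k\in M$, $t'_1,\dots,t'_m\in B$, $\tau'_j\in\tau(t'_j)$, and $\lambda_i,\lambda'_j>0$, with $k\ge1$, $m\ge0$, and $k+m\le2n+1$, such that*

$$\sum_{i=1}^k\lambda_i\,p(t_i)\overline{\sigma(t_i)}+\sum_{j=1}^m\lambda'_j\,p(t'_j)\overline{\tau'_j}=0\quad\text{for all }p\in\mathcal P. \tag{5.1}$$

*Proof.* Put $r=\|\sigma\|$. All four statements hold if $r=0$, so let $r>0$. Let $\Omega_t^0$ be the closed disk with center $f(t)$ and radius $r$, and let $\Omega_t^1=\Omega_t$. Both families satisfy (D1) and contain $p^*(t)$. Set

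$$W=\{(t,\nu/|\nu|):(t,\nu)\in R\}.$$

By Remark 5.1, $(t,\nu)\in W$ if and only if $\nu$ is a unit inward normal at $p^*(t)$ to $\Omega_t^0$ or to $\Omega_t^1$.

We shall use the following observation. Suppose that $(t_l,\nu_l)\to(t,\nu)$, $|\nu_l|=1$, $w_l\to p^*(t)$, $j_l\in\{0,1\}$, and

$$\operatorname{Re}\bar\nu_l(z-w_l)\ge0\quad\text{for all }z\in\Omega_{t_l}^{j_l}. \tag{5.2}$$

Then $(t,\nu)\in W$. To see this, pass to a subsequence on which $j_l$ is constant and take limits in (5.2) using (D1). In particular, the choice $w_l=p^*(t_l)$ shows that $W$ is closed, hence compact.

(i) ⟹ (ii). Let $p\in\mathcal P$ and $q_l=p^*-p/l$. If $q_l(t)$ were interior to both $\Omega_t^0$ and $\Omega_t^1$ for every $t$, we would have $q_l\in\mathcal P_\Omega$ and $\|f-q_l\|<r$, contrary to (i). So there are $t_l$ and $j_l$ with $w_l:=q_l(t_l)\notin\operatorname{int}\Omega_{t_l}^{j_l}$. Separation gives a unit $\nu_l$ satisfying (5.2), and the choice $z=p^*(t_l)$ gives $\operatorname{Re}\bar\nu_lp(t_l)\ge0$. A subsequence of $(t_l,\nu_l)$ converges to some $(t,\nu)$. By the observation $(t,\nu)\in W$, and $\operatorname{Re}\bar\nu p(t)\ge0$. Rescaling $\nu$ gives (ii).

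(ii) ⟹ (iii). Define $\mathcal U_0$ like $\mathcal U$, with $W$ in place of $R$. Then $\operatorname{conv}\mathcal U_0$ is compact. If it missed $0$, strict separation would give $\gamma\in\mathbb C^n$ such that $p=\gamma_1\phi_1+\dots+\gamma_n\phi_n$ satisfies $\operatorname{Re}\bar\nu p(t)<0$ on $W$, contrary to (ii). So $0\in\operatorname{conv}\mathcal U_0$. Each point of $\mathcal U_0$ is a positive multiple of a point of $\mathcal U$, and (iii) follows.

(iii) ⟹ (iv). By Carathéodory's theorem in $\mathbb R^{2n}$, the origin is a combination with positive weights of between $1$ and $2n+1$ points of $\mathcal U$. Taking complex conjugates gives (5.1). Terms with the same $t'_j$ can be merged, since $\tau(t'_j)$ is convex. Each $\tau'_j$ is a nonzero inward normal, so (D2) gives $\operatorname{Re}\overline{\tau'_j}(p_0-p^*)(t'_j)>0$. Taking $p=p_0-p^*$ in (5.1) therefore excludes $k=0$.

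(iv) ⟹ (i). Let $q\in\mathcal P_\Omega$ and take $p=q-p^*$ in (5.1). Every term of the second sum has nonnegative real part, so $\operatorname{Re}p(t_i)\overline{\sigma(t_i)}\le0$ for some $i$. Hence

$$\|f-q\|\ge|\sigma(t_i)-p(t_i)|\ge|\sigma(t_i)|=r.\qquad\square$$
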